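# Three Steps Beat Two: Worst-Case Complexity of Multistep Iterations for Lipschitz Hemicontractions in $L_p$, $p>2$

Claude

*Autonomous unpublished manuscript*

In this paper, we compare explicit iterative schemes that use $k$ evaluations per iteration and have coefficients in $[0,1]$ prescribed in advance. The criterion is the worst-case number of iterations needed to visit a point of residual at most $\varepsilon$, for Lipschitz, possibly multivalued, hemicontractions of $L_p$, $2<p<\infty$. For three-step schemes the optimal number has order $\varepsilon^{-(3p-2)/2}$, and Noor's iteration attains it. Every two-step scheme needs a strictly higher power of $1/\varepsilon$, whatever its parameter sequences. For general $k\ge2$, the optimal order is $\varepsilon^{-p-(p-2)/(k-1)}$ if $k$ is odd or the coefficients are required to be constant. For even $k$ and variable coefficients we prove a weaker lower bound, which still shows that each additional step lowers the exponent. In Hilbert space, the order is $\varepsilon^{-2}$ for every $k\ge2$.

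*Key Words:* three-step iterations; multivalued hemicontractions; variational inclusions; lower bounds; complexity.

## 1. INTRODUCTION

Three-step iterations were introduced by Noor for general variational inequalities [17] and multivalued quasi variational inclusions [18]. They contain the one-step iteration of Mann [12] and the two-step iteration of Ishikawa [8]. Their motivation was the numerical experience of Glowinski and Le Tallec [7], which suggested that three steps perform better than one or two.

For the second step, a theoretical justification is available. On compact convex subsets of a Hilbert space, the Ishikawa iteration converges for Lipschitz pseudocontractions [8] and hemicontractions [11], while the Mann iteration can fail [5]. See [10] for quantitative results, and [20] for hemicontractions in some Banach spaces.

The position of the third step is less clear. For several classes of operators, multistep iterations converge exactly when the Mann iteration does [19, 22]. Many claims that one scheme is faster than another compare only upper estimates, and Zălinescu [24] has shown that such comparisons are inconclusive. There are direct comparisons of particular processes with given parameters [16, 21], and minimax results for the Halpern iteration [2]. We know of no earlier result in which a three-step scheme has a better worst-case order than all two-step schemes, with the parameters optimized on both sides.

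We prove such a result for Lipschitz hemicontractions of $L_p$, $2<p<\infty$. The competing schemes have coefficients in $[0,1]$ that may depend on the iteration number, the accuracy $\varepsilon$, and the Lipschitz constant, but not otherwise on the map.

- Noor's iteration finds a point of residual at most $\varepsilon$ in $O(\varepsilon^{-(3p-2)/2})$ iterations, and no three-step scheme has a better order.
- The best two-step scheme with constant coefficients needs order $\varepsilon^{-(2p-2)}$. With variable coefficients, at least order $\varepsilon^{-(8p-6)/5}$ is needed.
- For every $k\geq2$, the best $(k+1)$-step scheme beats the best $k$-step scheme by a power of $\varepsilon$.

The upper bounds hold for multivalued maps, and the lower bounds use single-valued ones. For $p=2$ the exponent is $2$ for all $k\ge2$, so the advantage cannot be seen in the Hilbert space setting of [18].

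The reason for the advantage is geometric. For $p>2$, the unit sphere is nearly flat along small coordinates and curved along large ones. An iteration with step size $a$ that moves in flat directions gains only about $a^2\varepsilon^p$. Its inner steps leave an error of size $a^k\varepsilon$, which costs $a^{2k}\varepsilon^2$ if it points in a curved direction. More inner steps therefore permit a larger $a$. The main work is to construct a Lipschitz map that produces this cost against an arbitrary sequence of coefficients.

Several tools are borrowed. The one-iteration inequality is of the extragradient and inexact Bregman proximal type [9, 15, 23]. Related $\ell_p$ estimates for mirror methods, where the operator maps into the dual space, appear in [6]. The quadratic form in the lower bound is that of algebraic stability for Runge–Kutta methods [3]. The correlated random signs adapt a construction used for maximum cuts [4].

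## 2. PRELIMINARIES

Let $2\le p<\infty$ and let $X$ be a real $L_p$ space, with norm $\|\cdot\|$ and duality pairing $\langle\cdot,\cdot\rangle$. Put $Jx=|x|^{p-2}x$. Let $C(X)$ be the family of nonempty compact subsets of $X$, with Hausdorff metric $M$. For $S:X\to C(X)$, consider the problem of finding $x$ such that
$$x\in S(x).\tag{2.1}$$
We write $F(x)=S(x)-x$ and call $\operatorname{dist}(x,S(x))$ the *residual* of $x$.

**DEFINITION 2.1.** Let $L>0$. We call $S$ an *$L$-Lipschitz hemicontraction at $x^*$* if, for all $x,y\in X$,
$$M(F(x),F(y))\le L\|x-y\|,\tag{2.2}$$
$$\langle w,J(x-x^*)\rangle\le0\qquad\text{for all }w\in F(x).\tag{2.3}$$

If $w\in F(x^*)$, then applying (2.2) and (2.3) at $x^*+tw$ and letting $t\downarrow0$ gives $\|w\|^p\le0$. Thus $S(x^*)=\{x^*\}$, and $\|w\|\le L\|x-x^*\|$ for every $w\in F(x)$.

*Special Cases*

(I) A single-valued Lipschitz pseudocontraction satisfies (2.3) at each of its fixed points. Hence solvable Lipschitz accretive equations are included.

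(II) For $p=2$, consider the multivalued quasi variational inclusion
$$0\in N(w,y)+A(g(u),u),\qquad w\in T(u),\quad y\in V(u).$$
By [18, Lemma 3.1], it is problem (2.1) for
$$S(u)=\{u-g(u)+J_{A(u)}[g(u)-\rho N(w,y)]:\ w\in T(u),\ y\in V(u)\},$$
where $J_{A(u)}$ is the resolvent of $A(\cdot,u)$. The Lipschitz hypotheses of [18] give (2.2). Condition (2.3) holds, for instance, when $S$ is nonexpansive for $M$ and $S(x^*)=\{x^*\}$.

**DEFINITION 2.2.** A *$k$-step scheme* is a family of numbers $a^{(n)}_{jl}\in[0,1]$, for $0\le l<j\le k$ and $n\ge0$. From $x_0$ it generates
$$y_{n,0}=x_n,\qquad y_{n,j}=x_n+\sum_{l<j}a^{(n)}_{jl}w_{n,l},\qquad x_{n+1}=y_{n,k},\tag{2.4}$$
where $w_{n,l}\in F(y_{n,l})$. The scheme is *stationary* if its coefficients do not depend on $n$.

The first selection $w_{0,0}$ is arbitrary. Following Nadler [14], the others are required to satisfy
$$\|w_{n,j}-w_{n,j-1}\|\le L\|y_{n,j}-y_{n,j-1}\|,\qquad \|w_{n+1,0}-w_{n,0}\|\le L\|x_{n+1}-x_n\|.\tag{2.5}$$
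Nearest-point selections have this property by (2.2). For single-valued maps it is automatic.

Every process in which $y_{n,j}$ is a convex combination of the earlier points $y_{n,l}$ and their images $y_{n,l}+w_{n,l}$ has the form (2.4). This includes the Mann, Ishikawa and Noor iterations, the multistep iteration [22], the S-iteration [1], and the SP-iteration [21].

**DEFINITION 2.3.** Fix $p$ and $L$. Let $\mathcal N_k(\varepsilon)$ be the least $N$ for which some $k$-step scheme has the following property. For every $L_p$ space, every $L$-Lipschitz hemicontraction at a point $x^*$, and every run with $\|x_0-x^*\|\le1$, some $y_{n,j}$ with $n<N$ and $j<k$ has residual at most $\varepsilon$. If there is no such $N$, put $\mathcal N_k(\varepsilon)=\infty$. Define $\mathcal N_k^{\rm st}(\varepsilon)$ in the same way using stationary schemes.

Counting evaluations instead of iterations changes these numbers by at most a factor $k$. Below, $c$ and $C$ denote positive constants depending only on $k,p,L$, and $\asymp$ denotes equality up to such constants. Put
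$$\varphi(x)=\frac{\|x\|^p}{p},\qquad D(u,v)=\varphi(u)-\varphi(v)-\langle u-v,Jv\rangle .$$
We also use the metric induced by the Mazur map,
$$d(u,v)=\big\||u|^{p/2-1}u-|v|^{p/2-1}v\big\|_{L_2}.$$

**LEMMA 2.1.** *For $u,v,x\in X$, with constants depending only on $p$,*
$$D(u,v)\asymp d(u,v)^2,\qquad c\|u-v\|^p\le d(u,v)^2\le C(\|u\|+\|v\|)^{p-2}\|u-v\|^2,\tag{2.6}$$
$$\|Ju-Jv\|_{X^*}\le C(\|u\|+\|v\|)^{p-2}\|u-v\|,\tag{2.7}$$
$$|\langle x-v,Jv-Ju\rangle|\le C\,d(x,v)\,d(u,v)+C\|x-v\|\,\|u-v\|^{p-1}.\tag{2.8}$$

*Proof.* For scalars, Taylor's formula with integral remainder and homogeneity show that both $D(u,v)$ and $d(u,v)^2$ are comparable to $(|u|+|v|)^{p-2}|u-v|^2$. Similarly, $|Ju-Jv|\le C(|u|+|v|)^{p-2}|u-v|$. Integration and Hölder's inequality give (2.6) and (2.7).

For (2.8), use
$$|Ju-Jv|\le C|v|^{p-2}|u-v|+C|u-v|^{p-1}.$$
Multiply by $|x-v|$ and integrate. Apply the Cauchy–Schwarz inequality to the first term and Hölder's inequality to the second. ∎

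We shall use McShane's theorem [13]: a real Lipschitz function on a subset of a metric space extends to the whole space with the same Lipschitz constant. By truncation, a bound on its absolute value can also be preserved.

## 3. MAIN RESULTS

We begin with the schemes that give the upper bounds. Both are stationary, have a parameter $a\in(0,1)$, and use the selection rule (2.5).

**ALGORITHM 3.1** (Ishikawa [8] for $k=2$, Noor [17, 18] for $k=3$). For $k\in\{2,3\}$, put $y_{n,0}=x_n$ and compute
$$y_{n,j}=(1-a)x_n+a(y_{n,j-1}+w_{n,j-1})\quad(1\le j\le k),\qquad x_{n+1}=y_{n,k}.$$

**ALGORITHM 3.2** (extragradient method with repeated correction; compare [9, 15]). For $k\ge2$, put $y_{n,0}=x_n$ and compute
$$y_{n,j}=x_n+a\,w_{n,j-1}\quad(1\le j\le k),\qquad x_{n+1}=y_{n,k}.$$

Uniform convexity, applied to one iteration, gives a gain proportional only to $a^p$. We obtain an average gain proportional to $a^2$ by treating about $1/a$ iterations together. Put
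$$\Lambda=L+1,\qquad m(a)=\lfloor 1/(16\Lambda a)\rfloor .$$

**LEMMA 3.1.** *There is $a_0=a_0(k,p,L)>0$ with the following property. Let $S$ be an $L$-Lipschitz hemicontraction at $x^*$. Suppose that $\|x_n-x^*\|\le1$ and $r:=\|w_{n,0}\|\le L$. Perform $m=m(a)$ iterations of either algorithm with $a\le a_0$. Then*
$$\varphi(x_{n+m}-x^*)\le\varphi(x_n-x^*)-c\,a\,r^p+C\,a^{2k-1}r^2.\tag{3.1}$$
*Moreover, $\varphi(x_{n+i}-x^*)\le\varphi(x_n-x^*)+Ca^3$ for $0\le i\le m$.*

*Proof.* Take $x^*=0$ and $a\le1/(32\Lambda)$. In any one iteration, omitting its index, (2.5) gives
$$\|y_j-y_{j-1}\|\le(a\Lambda)^{j-1}a\|w_0\|.\tag{3.2}$$
Hence $\|y_j-y_0\|\le2a\|w_0\|$ and $\|y_k-y_0-aw_0\|\le2\Lambda a^2\|w_0\|$. By (2.5) again, for $i\le m$,
$$\|w_{n+i,0}\|\le(1+2a\Lambda)^mr\le2r,\qquad \|w_{n+i,0}-w_{n,0}\|\le4\Lambda mar\le r/4.$$
Each of the $m$ increments therefore differs from $aw_{n,0}$ by at most $ar/2$. Consequently
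$$\|x_{n+m}-x_n\|\ge mar/2\ge cr.\tag{3.3}$$
All the points involved have norm at most $2$.

Fix one of these iterations. Write $x=y_0$, $E_j=\varphi(y_j)-\varphi(x)$, and $\beta=d(x,y_{k-1})$. We claim that, for small $a_0$,
$$E_k\le-c\beta^2+C(a^{2k}r^2+a^4r^p).\tag{3.4}$$
The definition of $D$ gives
$$E_j=D(y_j,y_{j-1})-D(x,y_{j-1})+\langle y_j-x,Jy_{j-1}\rangle ,$$
and $D(y_j,y_{j-1})\le Ca^{2j}r^2$ by (2.6) and (3.2). For Algorithm 3.2 the last pairing is nonpositive by (2.3), which proves (3.4).

For Algorithm 3.1 the pairing is at most
$$a\langle y_{j-1}-x,Jy_{j-1}\rangle=a\big(E_{j-1}+D(x,y_{j-1})\big).$$
Thus
$$E_j\le D(y_j,y_{j-1})-(1-a)D(x,y_{j-1})+aE_{j-1}.\tag{3.5}$$
In particular, $E_1\le D(y_1,x)$. If $k=2$, then $E_2\le Ca^4r^2-(c-Ca)\beta^2$, and (3.4) follows.

If $k=3$, put $e=d(y_1,y_2)\le Ca^2r$. The identity
$$D(x,y_1)=D(x,y_2)+D(y_2,y_1)+\langle x-y_2,Jy_2-Jy_1\rangle$$
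and (2.8) give $D(y_2,y_1)-D(x,y_1)\le C\beta e+Ca^{2p-1}r^p$. Since $d(x,y_1)\le\beta+e$, inequality (3.5) yields
$$aE_2\le Ca\beta e+Ca^2(\beta+e)^2+Ca^{2p}r^p.$$
Insert this in (3.5) with $j=3$, and apply Young's inequality to $a\beta e$. As $a^2e^2\le Ca^6r^2$, we obtain (3.4).

Since $d(x,y_k)^2\le2\beta^2+Ca^{2k}r^2$, we may replace $\beta$ in (3.4) by $d(x,y_k)$. The triangle inequality for $d$, the Cauchy–Schwarz inequality, (2.6) and (3.3) give
$$\sum_{i<m}d(x_{n+i},x_{n+i+1})^2\ge\frac{d(x_n,x_{n+m})^2}{m}\ge c\,a\,r^p.$$
Summing (3.4) now proves (3.1), because the term $Ca^3r^p$ is absorbed when $a_0$ is small. The partial sums give the last assertion. ∎

**THEOREM 3.1.** *Let $p\ge2$, let $S$ be an $L$-Lipschitz hemicontraction of $L_p$ at $x^*$, and let $\|x_0-x^*\|\le1$ and $0<\varepsilon\le1$. Run Algorithm 3.1 or 3.2 with*
$$a=c_0\,\varepsilon^{(p-2)/(2k-2)},$$
*where $c_0=c_0(k,p,L)>0$ is sufficiently small. Then $\operatorname{dist}(x_n,S(x_n))\le\varepsilon$ for some*
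$$n\le C\varepsilon^{-p-(p-2)/(k-1)}.$$

*Proof.* Divide the iterations into groups of $m(a)$. Suppose a group starts with $\|x_n-x^*\|\le1$ and $r=\|w_{n,0}\|>\varepsilon$. Then $r\le L$, and (3.1) shows that $\varphi(\cdot-x^*)$ decreases by at least $ca\varepsilon^p$. In particular, the next group also starts in the unit ball about $x^*$. This can happen at most $C/(a\varepsilon^p)$ times in succession. Hence $\|w_{n,0}\|\le\varepsilon$ for some $n\le Ca^{-2}\varepsilon^{-p}$. ∎

**COROLLARY 3.1.** *Let $K\subset L_p$, $p\geq 2$, be compact and convex. Suppose that $S:K\to C(K)$ satisfies (2.2) on $K$, has a fixed point, and satisfies (2.3) on $K$ at each fixed point. For $i=1,2,\dots$, perform $m(a_1/i)$ iterations of Algorithm 3.1 with parameter $a_1/i$, where $a_1>0$ is sufficiently small. Then $x_n$ converges strongly to a fixed point.*

*Proof.* Rescale so that $\operatorname{diam}K\le\min(1,L)$. All the generated points lie in $K$, so the proof of Lemma 3.1 applies to every group and every fixed point. Let $r_i$ be the value of $r$ for the $i$th group. The error terms in (3.1) are summable, so $\sum r_i^p/i<\infty$ and $\liminf r_i=0$.

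By compactness and (2.2), a subsequence of the starting points of the groups converges to a fixed point $x^*$. Applying both assertions of Lemma 3.1 at this point gives $\varphi(x_n-x^*)\to0$. ∎

We now turn to lower bounds. Fix $k\ge2$, a $k$-step scheme, and a number $N$ of iterations. A *node* is a pair $\nu=(n,j)$ with $n<N$ and $j<k$. We omit the superscript on the coefficients and put
$$b_j=a_{kj},\qquad s_n=\sum_{j<k}b_j,\qquad \omega_n=\sum_{l<j<k}b_ja_{jl}.$$
Note that $s_n\le k$ and $\omega_n\le ks_n$.

Let $0<\lambda\le1/(2k)$. This number will be fixed later in terms of $k,p,L$. Until then $c,C$ may depend on $\lambda$, whereas $c_*,C_*$ depend only on $k,p$. No constant depends on the scheme or on $N$.

We first label the nodes by running the scheme on a linear model. Define polynomials by
$$Q_{n,0}=1,\qquad Q_{n,j}(t)=1+\lambda t\sum_{l<j}a_{jl}Q_{n,l}(t).\tag{3.6}$$
Their coefficients are nonnegative, and $\deg Q_{n,j}\le j$. Write $[t^e]Q$ for the coefficient of $t^e$, and $|Q|$ for the sum of the absolute values of the coefficients. By induction,
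$$[t]Q_{n,j}\le\tfrac12,\qquad |Q_{n,j}|\le1+2[t]Q_{n,j}.$$
Also $[t]Q_{n,k}=\lambda s_n$ and $[t^2]Q_{n,k}=\lambda^2\omega_n$.

In the algebra $\mathcal R=\mathbb R[t]/(t^k)$, put
$$Z_{n,j}=Q_{n,j}\prod_{m<n}Q_{m,k},\qquad z_{n,j}=\log Z_{n,j}\in t\mathcal R\cong\mathbb R^{k-1}.$$
Let $\tau_{n,j}=[t]z_{n,j}=[t]Z_{n,j}$ and $\tau_n=\tau_{n,0}$. We regard $\tau$ as time. It satisfies
$$\tau_0=0,\qquad \tau_{n+1}-\tau_n=\lambda s_n,\qquad \tau_n\le\tau_{n,j}\le\tau_n+\tfrac12 .$$

Suppose that $\nu,\nu'$ belong to iterations with index at least $m$, and that $\tau_\nu,\tau_{\nu'}\le\tau_m+20$. Then
$$|Z_\nu/Z_{m,0}|\le C_*,\qquad c_*|z_\nu-z_{\nu'}|\le\left|\frac{Z_\nu-Z_{\nu'}}{Z_{m,0}}\right|\le C_*|z_\nu-z_{\nu'}|.\tag{3.7}$$
Indeed, $|Z_\nu/Z_{m,0}|\le e^{2(\tau_\nu-\tau_m)}$. Moreover, $\log$ and $\exp$ are mutually inverse polynomial maps between $1+t\mathcal R$ and $t\mathcal R$, so they are Lipschitz on bounded sets.

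The next lemma uses the degree bound to limit how closely the labels can cluster.

**LEMMA 3.2.** *Let $0<\delta\le1$ and $\omega>0$.*

(a) *If $l<j<k$ and $|z_{n,j}-z_{n,l}|\le\delta$, then $a_{jl}\le C\delta^{1/(k-1)}$.*

(b) *Let $W\subset t\mathcal R$ have diameter at most $\delta$. The number of iterations $n$ such that $\omega_n\ge\omega$ and $z_{n,l}\in W$ for some $l\le k-2$ is at most*
$$C\big(1+\delta^{1/\lfloor k/2\rfloor}/\omega\big).$$

*Proof.* (a) By (3.6) and (3.7), for $0\le e\le k-2$,
$$[t^{e+1}]Q_{n,l}\ge[t^{e+1}]Q_{n,j}-C\delta\ge\lambda a_{jl}[t^e]Q_{n,l}-C\delta .$$
The constant term of $Q_{n,l}$ is $1$, and its coefficient of $t^{k-1}$ is $0$. Iteration gives $(\lambda a_{jl})^{k-1}\le C\delta$.

(b) Let these iterations be $n_1<\dots<n_m$, with corresponding nodes $\nu_1,\dots,\nu_m$. The element $Z_{\nu_1}/Z_{n_1,0}$ has no term in $t^{k-1}$. By (3.7), the coefficient of $t^{k-1}$ in $Z_{\nu_m}/Z_{n_1,0}$ is therefore at most $C\delta$.

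On the other hand, each $Q_{n_e,k}$ dominates $1+c\omega(t+t^2)$ coefficientwise, and $k-1$ is a sum of $q=\lfloor k/2\rfloor$ numbers from $\{1,2\}$. The same coefficient is thus at least $\binom{m-1}{q}(c\omega)^q$. This proves (b). ∎

The linear model is unbounded. We now reproduce its local geometry in a bounded part of $\ell_p$.

**LEMMA 3.3.** *There is a map $H:\ell_p\to\ell_p$, bounded by $C_*$ and $C_*$-Lipschitz, with the following property. The points $\xi_\nu$ generated by the scheme for $F=\lambda H$, starting from $0$, satisfy*
$$\|\xi_\nu\|\le C_*,\qquad \|H(\xi_\nu)\|\ge1,\qquad \|\xi_\nu-\xi_{\nu'}\|\ge c_*\min(1,|z_\nu-z_{\nu'}|).\tag{3.8}$$

*Proof.* Let $\chi$ equal $1$ on $[0,10]$, vanish outside $(-1,11)$, and be continuous and affine on $[-1,0]$ and $[10,11]$. Let $\tilde\chi=1$ on $(-\infty,10]$ and $\tilde\chi=\chi$ on $[10,\infty)$. For $i\in\mathbb Z$, put $\chi^i_\nu=\chi(\tau_\nu-i)$ and $\tilde\chi^i_\nu=\tilde\chi(\tau_\nu-i)$.

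When $\chi^i_\nu>0$, put $U^i_\nu=Z_\nu/Z_{m_i,0}$, where $m_i$ is the first index with $\tau_{m_i}\ge i-2$. The estimates (3.7) apply to these elements.

Split the coordinates of $\ell_p$ into blocks indexed by $i\in\mathbb Z$, each a copy of $t\mathcal R$. Starting from $\xi_{0,0}=0$, define recursively
$$H^i_\nu=\chi^i_\nu\,tU^i_\nu-(1-\tilde\chi^i_\nu)\xi^i_\nu,\qquad \xi_{n,j}=\xi_{n,0}+\lambda\sum_{l<j}a_{jl}H_{n,l},$$
with $\xi_{n+1,0}=\xi_{n,k}$. The first term of $H^i_\nu$ is read as zero when $\chi^i_\nu=0$. For $i=\lfloor\tau_\nu\rfloor$ we have $[t]H^i_\nu=1$, so $\|H_\nu\|\ge1$.

*Boundedness.* If $\tau_\nu\le i-3/2$, then $\chi^i$ vanishes at $\nu$ and at all earlier nodes. Hence $\xi^i_\nu=0$. In general $|H^i_\nu|\le C_*+|\xi^i_\nu|$, which gives
$$|\xi^i_{n,j}|\le2|\xi^i_{n,0}|+C_*,\qquad |\xi^i_{n+1,0}|\le|\xi^i_{n,0}|+(\tau_{n+1}-\tau_n)(2|\xi^i_{n,0}|+C_*).$$
By Gronwall's inequality, block $i$ stays bounded by $C_*$ through all iterations with $\tau_n<i+11$.

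Afterwards $H^i=-\xi^i$, so $\xi^i_{n,j}=Q_{n,j}(-1)\xi^i_{n,0}$. Induction in (3.6) gives $Q_{n,j}(-1)\in[\frac12,1]$, and then $Q_{n,k}(-1)\le1-\frac12(\tau_{n+1}-\tau_n)$. Thus $|\xi^i_\nu|\le C_*e^{-(\tau_\nu-i)/2}$. Summing over $i<\tau_\nu+3/2$ gives $\|\xi_\nu\|\le C_*$.

*Separation.* During the iterations with $i\le\tau_n\le i+9$ we have $H^i=tU^i$. By (3.6), the difference $\xi^i_\nu-U^i_\nu$ is the same at all nodes of these iterations.

If $|\tau_\nu-\tau_{\nu'}|\le5$, both nodes lie in this range for $i=\lfloor\min(\tau_\nu,\tau_{\nu'})-\frac12\rfloor$. Then (3.7) gives
$$\|\xi_\nu-\xi_{\nu'}\|\ge c_*|z_\nu-z_{\nu'}|.\tag{3.9}$$

If $\tau_\nu>\tau_{\nu'}+5$, take $i=\lfloor\tau_\nu\rfloor-2$, so that $\xi^i_{\nu'}=0$. The first iteration with $\tau_n\ge i$ has $\tau_n\le i+\frac12$. It starts with $[t]\xi^i\ge0$, since $[t]H^i=\chi^i\ge0$ at all earlier nodes. From there to $\nu$, the coordinate $[t]\xi^i$ increases by the elapsed time. Hence $\|\xi_\nu-\xi_{\nu'}\|\ge[t]\xi^i_\nu\ge3/2$.

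*Extension.* Put $G_\nu=H_\nu+\xi_\nu$, so that
$$G^i_\nu=\chi^i_\nu tU^i_\nu+\tilde\chi^i_\nu\xi^i_\nu.$$
This block vanishes unless $-3/2<\tau_\nu-i<11$. Hence $G_\nu$ has at most $m_0=13(k-1)$ nonzero coordinates. We also have
$$\|G_\nu-G_{\nu'}\|\le C_*\|\xi_\nu-\xi_{\nu'}\|.$$
When $|\tau_\nu-\tau_{\nu'}|\le5$, this follows from (3.7), (3.9), and the Lipschitz continuity of the cutoffs. Otherwise it follows from boundedness and the separation just proved.

Only finitely many coordinates occur. Extend each of them by McShane's theorem. This gives a map on $\ell_p$ that is bounded by $C_*$ and $C_*$-Lipschitz for the supremum norm on its range. Compose it with
$$(\alpha_e)_e\longmapsto\big(\operatorname{sgn}(\alpha_e)(|\alpha_e|-\alpha^\sharp)_+\big)_e,$$
where $\alpha^\sharp$ is the $(m_0+1)$st largest of the numbers $|\alpha_e|$. This operation is $2$-Lipschitz in the supremum norm. It fixes vectors with at most $m_0$ nonzero coordinates, and all its values are such vectors.

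The composition $G:\ell_p\to\ell_p$ is therefore bounded by $C_*$ and $C_*$-Lipschitz, and $G(\xi_\nu)=G_\nu$. Take $H=G-P$, where $P$ is the radial retraction onto a ball of radius $C_*$ containing all the $\xi_\nu$. ∎

Next we construct the values that will drive the curved coordinates. For scalars or Euclidean vectors $f_\nu$ indexed by the nodes, put
$$q_n(f)=\frac12\Big|\sum_{j<k}b_jf_{n,j}\Big|^2-\sum_{l<j<k}b_ja_{jl}\,f_{n,j}\cdot f_{n,l}.$$
Set
$$\mu=\begin{cases}0,&\text{if $k$ is odd or the scheme is stationary},\\[2pt] \dfrac1{k(k-1)},&\text{otherwise.}\end{cases}\tag{3.10}$$

**LEMMA 3.4.** *For $0<\delta\le1$ there are vectors $f_\nu\in[-2,2]^{13}$ such that, for all nodes $\nu,\nu'$ and all $m\le N$,*
$$|f_\nu-f_{\nu'}|\le C_*\delta^{-1}\min(1,|z_\nu-z_{\nu'}|),\tag{3.11}$$
$$\Big|\sum_{n<m}\sum_{j<k}b_jf_{n,j}\Big|\le C,\tag{3.12}$$
$$\sum_{n<m}q_n(f)\ge c\sum_{n<m}(s_n^2+\delta^\mu\omega_n)-Cm\,\delta^{2/(k-1)}-C.\tag{3.13}$$

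*Proof.* Let $(\psi_g)$ be the partition of unity on $\mathbb R^{k-1}$ formed by products of tent functions on the grid of mesh $\delta/(2k)$. Each $\psi_g$ is $C_*/\delta$-Lipschitz and has support of diameter at most $\delta$. At most $2^{k-1}$ of them are nonzero at any point.

*A graph on the grid.* Put $\omega=\delta^{2/(k-1)-\mu}$, and call iteration $n$ *heavy* if $\omega_n\ge\omega$. In each heavy iteration, mark one pair $l<j<k$ with $b_ja_{jl}\ge\omega_n/k^2$. For a stationary scheme, always mark the same pair. Draw an arrow $g\to g'$ between distinct grid points if
$$\psi_g(z_{n,l})>0\quad\text{and}\quad\psi_{g'}(z_{n,j})>0$$
for the marked pair of some heavy iteration.

At most $\Delta=C\delta^{-\mu}$ arrows leave any grid point, where we take $\Delta\ge1$. For a nonstationary scheme this follows from Lemma 3.2(b), because $\delta^{1/\lfloor k/2\rfloor}/\omega=\delta^{-\mu}$. For a stationary scheme it holds because $z_{n,j}-z_{n,l}$ does not depend on $n$.

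*A random function.* Let $\theta_0=2^{-k}/(24k^2)$ and $\theta=\theta_0/\Delta$. With independent uniform signs $\sigma_g$, put
$$\zeta_g=\sigma_g-\theta\sum_{g':\,g\to g'}\sigma_{g'},\qquad \Phi(z)=\sum_g\psi_g(z)\zeta_g.$$
Every realization of $\Phi$ is bounded by $2$ and is $C_*/\delta$-Lipschitz. Moreover,
$$\mathbb E\,\zeta_g\zeta_{g'}=\mathbf 1_{g=g'}-\theta(\mathbf 1_{g\to g'}+\mathbf 1_{g'\to g})+e_{gg'},\qquad 0\le e_{gg'}\le\theta^2\Delta=\theta\theta_0 .$$
Fix $n$, and write
$$\Gamma_{jl}=\mathbb E\,\Phi(z_{n,j})\Phi(z_{n,l}),\qquad P_{jl}=\sum_g\psi_g(z_{n,j})\psi_g(z_{n,l}).$$
Then
$$P_{jl}-2\theta\le\Gamma_{jl}\le2P_{jl}+\theta\theta_0-\theta\,\mathbf 1_{(l,j)\text{ is marked}}.\tag{3.14}$$
For the last term, observe that for a marked pair the products $\psi_g(z_{n,l})\psi_{g'}(z_{n,j})$, summed over arrows $g\to g'$, add up to $1-P_{jl}$.

We have $0\le P_{jl}\le1$ and $P_{jj}\ge2^{1-k}$. By Lemma 3.2(a), if $l<j$ and $P_{jl}>0$, then $a_{jl}\le C\delta^{1/(k-1)}$.

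Let $\chi^i\Phi$ denote the family $\chi^i_\nu\Phi(z_\nu)$, with the cutoffs of Lemma 3.3. Since $1\le\sum_i\chi^i_{n,j}\chi^i_{n,l}\le12$, inequality (3.14) gives
$$\sum_i\mathbb E\,q_n(\chi^i\Phi)\ge\frac12\Big(\frac{2^{1-k}}k-24\theta\Big)s_n^2-Cs_n\delta^{1/(k-1)}-12\theta\theta_0\omega_n+\frac{\theta\omega_n}{k^2}\mathbf 1_{\omega_n\ge\omega}.$$
Now $\omega_n\mathbf 1_{\omega_n\ge\omega}\ge\omega_n-\omega$, while $\theta\asymp\delta^\mu$ and $\theta\omega\le C\delta^{2/(k-1)}$. The choice of $\theta_0$ and Young's inequality yield
$$\sum_i\mathbb E\,q_n(\chi^i\Phi)\ge c(s_n^2+\delta^\mu\omega_n)-C\delta^{2/(k-1)}.\tag{3.15}$$

*Choice of realizations.* Let $I_i$ be the set of iterations with $i-3/2<\tau_n<i+11$. It is an interval of integers, $\chi^i$ vanishes at the nodes of all other iterations, and $\sum_{n\in I_i}s_n\le13/\lambda$. Intervals whose indices are distinct and congruent modulo $13$ are disjoint.

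For each $i$, choose a realization $\Phi_i$ for which $\sum_nq_n(\chi^i\Phi_i)$ is at least its expectation. Define the thirteen components of $f_\nu$ by
$$f^{\,e}_\nu=\sum_{i\equiv e\ (\mathrm{mod}\ 13)}\pm\,\chi^i_\nu\Phi_i(z_\nu),$$
with one sign for each $i$. Then $|f^{\,e}_\nu|\le2$, (3.11) holds, and $q_n(f)=\sum_iq_n(\chi^i\Phi_i)$, whatever the signs.

The terms contributed by one interval $I_i$ to the sum in (3.12) have absolute values adding up to at most $C$. Within each residue class, choose the signs successively so that the net contribution of each interval opposes the sum accumulated before it. This proves (3.12).

Finally, at most $13$ intervals contain both an iteration $n<m$ and an iteration $n\ge m$. For each of them, and for every realization,
$$\sum_n|q_n(\chi^i\Phi)|\le C\sum_{n\in I_i}s_n\le C.$$
Every other interval contributes at least its expected value to $\sum_{n<m}q_n(f)$. Summing (3.15) proves (3.13). ∎

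We can now prove the lower bound.

**THEOREM 3.2.** *Let $2<p<\infty$, $L>0$ and $k\ge2$. There are $c,\varepsilon_0>0$, depending only on $k,p,L$, with the following property. Given a $k$-step scheme, put*
$$\gamma=\begin{cases}\dfrac1{k-1},&\text{if $k$ is odd or the scheme is stationary},\\[8pt] \dfrac{2k-1}{2k^2-2k+1},&\text{otherwise.}\end{cases}$$
*For each $0<\varepsilon\le\varepsilon_0$, there are a single-valued $L$-Lipschitz hemicontraction $S$ of $\ell_p$ at $0$, with no other fixed point, and a point $x_0$ with $\|x_0\|\le1$, such that*
$$\|y_{n,j}-Sy_{n,j}\|>\varepsilon\qquad\text{for all }j<k\text{ and all }n<c\,\varepsilon^{-p-(p-2)\gamma}.$$

*Proof.* Let $R\ge1$ be a constant to be chosen, and let $r>0$ be small. Define $\delta$ and $h$ by
$$\delta^{2+\mu}=R\,r^{p-2},\qquad h=\lambda\delta r.\tag{3.16}$$
Since $p>2$, we have $\delta\to0$ as $r\to0$. The constants below do not depend on $R$ until it is fixed.

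*The map.* Take $H$ from Lemma 3.3 and $f_\nu$ from Lemma 3.4. By (3.8), (3.11) and McShane's theorem, there is a $C_*/\delta$-Lipschitz map $f:\ell_p\to[-2,2]^{13}$ with $f(\xi_\nu)=f_\nu$.

Write points of $\ell_p$ as
$$x=(u,v,v',\eta)\in\mathbb R\times\mathbb R^{13}\times\mathbb R^{13}\times\ell_p,$$
and let $e_0$ be the unit vector of the first coordinate. Put
$$B(x)=\big(0,\ hf(\eta/r),\ -hf(\eta/r),\ \lambda rH(\eta/r)\big).$$
This map is bounded by $C_*\lambda r$ and is $C_*\lambda$-Lipschitz. Let
$$\Omega=\{x:\ u\ge2,\ \|(v,v',\eta)\|\le6\},\qquad \vartheta(x)=(1-\operatorname{dist}(x,\Omega))_+ .$$
Define
$$F(x)=\vartheta(x)\big(B(x)-u^{1-p}\langle B(x),Jx\rangle e_0\big),$$
with $F=0$ wherever $\vartheta=0$. Then
$$\langle F(x),Jx\rangle=0\qquad\text{for all }x.\tag{3.17}$$

On the support of $\vartheta$ we have $u\ge1$ and $\|(v,v',\eta)\|\le7$. The pairing $\langle B(x),Jx\rangle$ does not involve $u$. By (2.7), $F$ is therefore bounded by $C_*\lambda r$ and is $C_*\lambda$-Lipschitz on all of $\ell_p$. We now fix $\lambda$ so that this Lipschitz constant is at most $L/2$.

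*The orbit.* Start from $x_0=(4,\mathbf 1,\mathbf 1,0)$, where $\mathbf 1=(1,\dots,1)$. We claim that the first coordinate $u_n$ of $x_n$ satisfies $u_n\ge3$ for all $n<N$, provided that $r$ is small and
$$N\le c\,h^{-2}\delta^{-2/(k-1)}.\tag{3.18}$$

Let $m<N$, and suppose that $u_n\ge3$ for $n<m$. As $\|F\|\le Cr$, all nodes of these iterations have $u\ge2$. Induction over the nodes, using (3.8), (3.12) and $26^{1/p}<6$, shows that their points lie in $\Omega$ and satisfy
$$\eta_\nu=r\xi_\nu,\qquad v_\nu-\mathbf 1=\mathbf 1-v'_\nu=O(h).\tag{3.19}$$
Relations (3.19) also hold at $x_m$.

The contributions of $v$ and $v'$ to $\langle B,Jx\rangle$ cancel to first order, and $r^p\le Ch^2$ by (3.16). Hence the first coordinate of $F$ at these nodes is $O(u^{1-p}h^2)$.

By (2.4) and (3.17),
$$\varphi(x_{n+1})-\varphi(x_n)=D(x_{n+1},x_n)-\sum_{j<k}b_j\langle F(y_{n,j}),Jy_{n,j}-Jx_n\rangle .$$
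The right side is a sum over coordinates. We estimate it in three groups, using $y_{n,j}-x_n=\sum_{l<j}a_{jl}F(y_{n,l})$.

- The coordinates $\eta$ contribute at least $-Cr^p\omega_n$. This follows from $D\ge0$, (2.7) and (3.19).
- The coordinate $u$ contributes at least $-Ch^4\omega_n$, by $D\ge0$ and the bound on the first coordinate of $F$.
- In each coordinate of $v$ and $v'$, the second derivative of $\varphi$ is $p-1+O(h)$. These coordinates contribute $2(p-1)h^2q_n(f)+O\big(h^3(s_n^2+\omega_n)\big)$.

Summing and applying (3.13), we obtain
$$\begin{aligned}\varphi(x_m)-\varphi(x_0)\ge{}&\sum_{n<m}\Big[(c-Ch)h^2s_n^2+\big(c\delta^\mu h^2-Ch^3-Cr^p\big)\omega_n\Big]\\&-Ch^2\big(m\delta^{2/(k-1)}+1\big).\end{aligned}$$
By (3.16), $\delta^\mu h^2=\lambda^2Rr^p$. Also $h/\delta^\mu\to0$ as $r\to0$, because $\mu\le\frac12$. Fix $R$ large and then take $r$ small. Every term in square brackets is now nonnegative.

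With a small enough constant in (3.18), it follows that $\varphi(x_m)\ge\varphi(x_0)-1/p$. By (3.19), this gives $|u_m|^p\ge4^p-2\ge3^p$ for small $r$. Since $u_m\ge u_{m-1}-Cr>0$, we have $u_m\geq3$, and the claim is proved.

*Conclusion.* The points at all nodes lie in $\Omega$ and satisfy (3.19). Hence
$$\|F(y_\nu)\|\ge\lambda r\|H(\xi_\nu)\|\ge\lambda r.$$
By (3.16), the right side of (3.18) is a constant multiple of
$$r^{-2-(p-2)\frac{2k}{(k-1)(2+\mu)}}=r^{-p-(p-2)\gamma}.$$

Since $\|x_0\|\le10$, replace $F(x)$ by $F(10x)/10$ and $x_0$ by $x_0/10$, and take $r=20\varepsilon/\lambda$. The Lipschitz constant and (3.17) are unchanged, and $\|F\|\ge2\varepsilon$ at every node.

Finally, put $Sx=x+F(x)-\kappa x$ with $0<\kappa\le L/2$. Then (2.2) holds, and
$$\langle Sx-x,Jx\rangle=-\kappa\|x\|^p.$$
Thus (2.3) holds at $0$, and there is no other fixed point. The finitely many residuals under consideration depend continuously on $\kappa$, so they all exceed $\varepsilon$ when $\kappa$ is small. ∎

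The upper and lower bounds combine as follows.

**THEOREM 3.3.** *Fix $L>0$ and $k\ge2$. The following statements hold for all sufficiently small $\varepsilon>0$.*

(i) *If $2<p<\infty$, then*
$$\mathcal N_k^{\rm st}(\varepsilon)\asymp\varepsilon^{-p-(p-2)/(k-1)},$$
*and $\mathcal N_k(\varepsilon)$ has the same order when $k$ is odd. In particular,*
$$\mathcal N_3(\varepsilon)\asymp\varepsilon^{-(3p-2)/2},$$
*and Noor's iteration, Algorithm 3.1 with $k=3$, attains this order.*

(ii) *If $2<p<\infty$, there is $\alpha=\alpha(k,p)>0$ such that*
$$\mathcal N^{\rm st}_{k+1}(\varepsilon)\le C\varepsilon^{\alpha}\,\mathcal N_k(\varepsilon).$$
*For $k=2$ we have $\mathcal N_2(\varepsilon)\ge c\,\varepsilon^{-(8p-6)/5}$, and one may take $\alpha=(p-2)/10$.*

(iii) *If $p=2$, then $\mathcal N_k(\varepsilon)\asymp\mathcal N_k^{\rm st}(\varepsilon)\asymp\varepsilon^{-2}$.*

(iv) *For every $2\le p<\infty$, we have $\mathcal N_1(\varepsilon)=\infty$.*

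*Proof.* Statement (i) follows from Theorems 3.1 and 3.2. So does (ii), since both values of $\gamma$ in Theorem 3.2 exceed $1/k$.

For (iii) and (iv), repeat the construction of Theorem 3.2 with $h=0$. Neither $\delta$ nor Lemma 3.4 is then needed, and $p=2$ is allowed. The first coordinate of $F$ is $O(u^{1-p}r^p)$ at the nodes, and the energy estimate becomes
$$\varphi(x_{n+1})-\varphi(x_n)\ge-Cr^p\omega_n.$$
Since $\omega_n\le k^2$, we obtain $\mathcal N_k(\varepsilon)\ge c\varepsilon^{-p}$. Together with Theorem 3.1, this proves (iii).

A one-step scheme is a two-step scheme with $a_{10}=a_{21}=0$. For it, $\omega_n=0$, so the construction works for every $N$. This proves (iv), which is the worst-case form of the known failure of the Mann iteration [5]. ∎

*Remark* 3.1. For even $k$ and variable coefficients, the exponents in Theorems 3.1 and 3.2 do not match. We have not determined the exact order of $\mathcal N_k$ in that case.

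The lower bounds concern the schemes of Definition 2.2. They do not cover line searches, negative coefficients, or methods that reuse points from earlier iterations. The map in Theorem 3.2 depends on the scheme and on $\varepsilon$, and we do not claim that it is a pseudocontraction. The case $1<p<2$ is not treated here.
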